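# A SHORT PROOF OF IDENTIFIABILITY FOR DYNAMIC NETWORKS WITH SHIFTED CONNECTING INTENSITIES

Claude

*Autonomous unpublished manuscript*

In the dynamic stochastic block model of Zhang and Chen (2024), each edge is delayed by the larger of two unknown node-specific time shifts. Their identifiability result states that, under four conditions, the distribution of the network determines the cluster memberships, the representative connecting intensities and all time shifts outside an exceptional set. We give a short constructive proof based on one max–min identity for the times at which the intensities start. If self-connections are observed, the proof gives the result exactly as stated. Without self-connections, which is the original setting, the literal statement is false, and we prove it with two amendments. First, two clusters must not be distinguished solely by the internal intensity of a one-node cluster. Second, the time shift of a node is not identifiable if its only earlier cluster mate is also its only earlier possible neighbor. Three-node examples show that neither amendment can be dropped.

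*Key words and phrases.* Dynamic networks, identifiability, shape invariant models, stochastic block models.

**1. Introduction.** Neurons that play the same role in a developing circuit may become active at different times. To cluster such neurons, Zhang and Chen (2024) introduce a dynamic stochastic block model with a time shift for each node. Identifying its parameters raises two difficulties. First, a late edge can be explained either by a late node or by a slow connection between two clusters. Second, an edge reflects only the later of its two nodes.

Related questions have been studied for block models without time shifts. Matias, Rebafka and Villers (2018) identify a Poisson process block model with random memberships and distinct intensities. Park, Zhao and Hao (2024) treat the degree-corrected block model by comparing the off-diagonal entries in the rows of its mean matrix. They find that identifying the memberships requires clusters of at least two nodes. However, neither model contains a maximum of node effects.

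The model with time shifts is the subject of Proposition 1 of Zhang and Chen (2024). According to their outline, the proof identifies the clusters, identifies the intensities of each cluster up to a shared shift, reduces these shifts to a global one and then fixes the global shift. The details are in their supplement, which was not available to us. Our comparison is therefore with the outline, and we cannot exclude overlap with the supplement. We know of no other proof.

In this paper we use the four conditions in the order proposed by Zhang and Chen, and we reduce the whole alignment of intensities to the scalar identity (3) below. The relative position of two connected clusters is then one subtraction, and the global shift is one minimum. The proof needs no auxiliary result, and it recovers the parameters explicitly. It also exposes two cases in which the published statement fails because self-connections are absent. We state the result in Section 2, prove it in Section 3 and give the counterexamples in Section 4.

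**2. Dynamic stochastic block model.** Let $\mathcal V\equiv\{1,\dots,p\}$ be the set of nodes, and let $\mathcal P$ be the set of observed pairs. We treat two settings at once:

- *without self-connections*, $\mathcal P\equiv\{(i,j)\in\mathcal V\times\mathcal V:i\ne j\}$, as in Zhang and Chen (2024);
- *with self-connections*, $\mathcal P\equiv\mathcal V\times\mathcal V$.

We call $j$ a *partner* of $i$ if $(i,j)\in\mathcal P$. For each such pair we observe a counting process $N_{i,j}=N_{j,i}$ on $[0,T]$, which jumps from zero to one if and when the edge forms. Its *connecting intensity* $\lambda_{i,j}$ satisfies $\mathbb E N_{i,j}(t)=\int_0^t\lambda_{i,j}(s)\,ds$.

Node $i$ has a *cluster membership* $z_i\in[K]\equiv\{1,\dots,K\}$ and a *time shift* $v_i\in[0,T/2]$. The clusters $\mathcal C_q\equiv\{i:z_i=q\}$ are nonempty. Writing $S^wg(t)\equiv g(t-w)$, the model is

$$
\lambda_{i,j}=S^{w_{i,j}}f_{z_i,z_j},\qquad w_{i,j}\equiv\max(v_i,v_j),\qquad (i,j)\in\mathcal P. \tag{1}
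$$

The *representative connecting intensities* $f_{q,k}=f_{k,q}$ are nonnegative, vanish outside $[0,T/2]$ and have integral at most one.

Functions that agree almost everywhere are regarded as equal. Accordingly, the *onset* of a nonzero intensity $g$ is $\tau(g)\equiv\inf\{t\ge0:\int_0^tg>0\}$. This is the almost-everywhere version of the quantity $\inf\{t:g(t)>0\}$ used by Zhang and Chen. We call clusters $q$ and $k$, possibly equal, *linked* if $f_{q,k}\ne0$, and in that case we put $a_{q,k}\equiv\tau(f_{q,k})\ge0$. Let $m_q$ and $M_q$ be the smallest and largest time shifts in $\mathcal C_q$. In this notation the conditions of Zhang and Chen read as follows.

ASSUMPTION 1.

(C1) Whenever $q\ne q'$, there is a $k$ for which $f_{q,k}$ is not a shift of $f_{q',k}$.

(C2) If $q$ and $k$ are linked, then $m_k<M_q$ and $m_q<M_k$.

(C3) Any two clusters, possibly equal, are joined by a chain of one or more links.

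(C4) Some linked pair has $a_{q,k}=0$.

Without self-connections, the intensity $f_{q,q}$ of a one-node cluster never appears in (1). The next assumption says that Condition C1 does not rely on such an intensity. It holds automatically if every cluster has at least two nodes, and it is void when self-connections are observed.

ASSUMPTION 2. In the setting without self-connections, the cluster $k$ in Condition C1 can be chosen so that $k\notin\{q,q'\}$ or $|\mathcal C_k|\ge2$.

A parameter $(\mathbf f,\mathbf z,\mathbf v)$ is *admissible* if it satisfies Assumptions 1 and 2. A quantity is *identifiable* at an admissible parameter if it has the same value at every admissible parameter that gives the same distribution of the observations.

For a node $i$, define its earlier cluster mates and its earlier possible neighbors by

$$
A_i\equiv\{l:z_l=z_i,\ v_l<v_i\},\qquad B_i\equiv\{j:(i,j)\in\mathcal P,\ \lambda_{i,j}\ne0,\ v_j<v_i\}.
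$$

The exceptional set of Zhang and Chen is then

$$
\mathcal U\equiv\{i\in\mathcal V:A_i=\emptyset\text{ or }B_i=\emptyset\}. \tag{2}
$$

PROPOSITION 1. *In either setting, the following statements hold at every admissible parameter.*

(P1) *The memberships $\mathbf z$ and the intensities $\mathbf f$ are identifiable up to relabeling of the clusters.*

(P2) *For $i\notin\mathcal U$, the time shift $v_i$ is identifiable, unless self-connections are absent and $A_i=B_i=\{j\}$ for a single node $j$.*

(P3) *For every $i\notin\mathcal U$, we have $v_i=\min\{w_{i,j}:(i,j)\in\mathcal P,\ \lambda_{i,j}\ne0\}$, and this minimum is identifiable.*

With self-connections, Statements P1 and P2 are exactly the two assertions of Zhang and Chen, under exactly their conditions. Without self-connections, they differ only by Assumption 2 and the exception in P2, both of which are justified in Section 4. Statement P3 gives a weaker sense in which their second assertion holds with no added exception: two admissible parameters with the same distribution assign the same time shift to every node that lies outside both of their sets $\mathcal U$.

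**3. Proof of Proposition 1.** Each $\lambda_{i,j}$ vanishes outside $[0,T]$, so it is determined by $\mathbb EN_{i,j}(\cdot)$. We recover the parameters from these functions.

3.1. *Cluster memberships.* Two nodes $i,j$ lie in the same cluster if and only if $\lambda_{i,l}$ is a shift of $\lambda_{j,l}$ for every common partner $l$. Indeed, if $z_i=z_j$, both functions are shifts of $f_{z_i,z_l}$. If $z_i\ne z_j$, take $k$ as in Condition C1 and Assumption 2. Then $\mathcal C_k$ contains a common partner $l$, and $\lambda_{i,l}$ is not a shift of $\lambda_{j,l}$. Hence the partition is identifiable, and we fix a labeling of its clusters.

3.2. *Connecting intensities.* Suppose that $q$ and $k$ are linked. By Condition C2, every $i\in\mathcal C_q$ has a partner $j\in\mathcal C_k$ with $v_j\le M_q$. For $k\ne q$, take an earliest node of $\mathcal C_k$. For $k=q$, take any other node of $\mathcal C_q$, which exists because $m_q<M_q$. In particular, every nonzero $f_{q,k}$ appears in (1), so the linked pairs are identifiable.

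The key identity is that, for linked $q$ and $k$,

$$
b_{q,k}\equiv\max_{i\in\mathcal C_q}\ \min_{j\in\mathcal C_k:\,(i,j)\in\mathcal P}\tau(\lambda_{i,j})=a_{q,k}+M_q. \tag{3}
$$

To see this, note that $\tau(\lambda_{i,j})=a_{q,k}+\max(v_i,v_j)$. The partners just chosen give "$\le$", and a node $i\in\mathcal C_q$ with $v_i=M_q$ gives "$\ge$".

The numbers $b_{q,k}$ are identifiable by their definition. Since $a_{q,k}=a_{k,q}$, identity (3) gives

$$
M_q-M_k=b_{q,k}-b_{k,q}.
$$

Summing along the chains in Condition C3 identifies $d_q\equiv M_q-M_1$ for every $q$. Now $b_{q,k}-d_q=a_{q,k}+M_1$, and by Condition C4 the minimum of this quantity over linked pairs is $M_1$. Therefore

$$
a_{q,k}=b_{q,k}-d_q-\min_{r,s\text{ linked}}(b_{r,s}-d_r)
$$

is identifiable. Whenever $\lambda_{i,j}\ne0$, we thus recover

$$
w_{i,j}=\tau(\lambda_{i,j})-a_{z_i,z_j},\qquad f_{z_i,z_j}=S^{-w_{i,j}}\lambda_{i,j}. \tag{4}
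$$

The remaining $f_{q,k}$ are zero. This proves P1.

3.3. *Time shifts.* Let $i\notin\mathcal U$. We always have $w_{i,j}\ge v_i$, with equality for $j\in B_i$. Together with (4), this proves P3.

Outside the case excluded in P2, we can choose $l\in A_i$ and $j\in B_i$ that are partners. Both $\lambda_{l,j}$ and $\lambda_{i,j}$ are nonzero because $z_l=z_i$, so (4) identifies $w_{l,j}$ and $w_{i,j}$. Moreover, $w_{l,j}<v_i=w_{i,j}$. If $\mathbf v'$ belongs to an admissible parameter with the same distribution, then

$$
v_j'\le\max(v_l',v_j')=w_{l,j}<w_{i,j}=\max(v_i',v_j').
$$

Hence $v_i'=w_{i,j}=v_i$, which proves P2. $\square$

REMARK 1. The proof uses only the mean functions of the processes. It needs neither independence, nor prior knowledge of $K$, nor the bound on the integrals of the intensities. It therefore also covers recurrent edges with the same bounded supports, as considered in Remark 1 of Zhang and Chen (2024).

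**4. Counterexamples.** We now show that neither amendment can be removed in the setting without self-connections.

PROPOSITION 2. *Suppose that self-connections are absent and that the processes $N_{i,j}$, $i<j$, are independent.*

(i) *At any admissible parameter with $A_i=B_i=\{j\}$, the time shift $v_i$ is not identifiable, although $i\notin\mathcal U$. Such parameters exist.*

(ii) *There are two parameters that satisfy Assumption 1 and give the same distribution but have different partitions.*

PROOF. Each process jumps at most once, so under independence the intensities determine the distribution.

For (i), exchange the values of $v_i$ and $v_j$. Since $z_i=z_j$, each cluster keeps its set of time shifts, and the new parameter is admissible. The value $w_{i,j}$ does not change. Any $h\notin\{i,j\}$ with $f_{z_i,z_h}\ne0$ lies outside $B_i$, so $v_h\ge v_i>v_j$. Thus $w_{i,h}=w_{j,h}=v_h$ both before and after the exchange. All intensities are unchanged, whereas $v_i$ has changed.

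For an instance, let $p=3$, $T=6$, $K=1$ and $f_{1,1}=g$, where $g$ is the indicator function of $[0,1]$. The time shifts

$$
\mathbf v=(1,2,3),\qquad \mathbf v'=(2,1,3) \tag{5}
$$

both give admissible parameters with $(w_{1,2},w_{1,3},w_{2,3})=(2,3,3)$. Under $\mathbf v$ we have $A_2=B_2=\{1\}$.

For (ii), keep $p$, $T$, $g$ and (5), and let $K=2$, $f_{1,1}=0$ and $f_{1,2}=f_{2,2}=g$. Pair $\mathbf v$ with $\mathbf z=(2,1,2)$, and pair $\mathbf v'$ with $\mathbf z'=(1,2,2)$. In both cases $m_1=M_1=2$, $m_2=1$ and $M_2=3$, so Condition C2 holds. Condition C1 holds with $k=1$, and Conditions C3 and C4 hold because $f_{1,2}=g$. Both parameters give $(\lambda_{1,2},\lambda_{1,3},\lambda_{2,3})=(S^2g,S^3g,S^3g)$. However, the one-node cluster is $\{2\}$ for the first parameter and $\{1\}$ for the second. $\square$

**5. Discussion.** In this article we derive the identifiability result of Zhang and Chen (2024), with two amendments when self-connections are absent, from the max–min identity (3). The amendments are small. The first concerns only one-node clusters. The second concerns at most one node per cluster when the time shifts are distinct, namely the second earliest.

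Two questions remain. First, Proposition 1 makes no claim about nodes in $\mathcal U$, although some of their time shifts are identifiable. For instance, Section 3.2 identifies every $M_q$, and hence the time shift in any one-node cluster. Second, our formulas use the onsets of population intensities. Whether they lead to useful estimators from a single observed network is a separate problem.
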